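\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The Slowest Autoregression with a Given Mean Square Contingency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\phi^2$ be Pearson's mean square contingency of two consecutive observations, and let $\delta=\{\phi^2/(1+\phi^2)\}^{1/2}$. A Gaussian AR(1) process has $\rho$-mixing coefficients $\rho(n)=\delta^n$. We ask whether another autoregression with the same $\phi^2$ can mix more slowly. For every stationary VAR(1), whatever its dimension, coefficient matrix and innovation density, we prove $\rho(n)\le M\delta^n$ with one absolute constant $M$. For $n>512(1+\phi^2)^4$ the bound holds with $M=1$, and equality characterizes the Gaussian AR(1), up to additional coordinates of independent noise. Short lags behave differently: the supremum of $\rho(n)$ subject to $\phi^2\le\gamma$ equals $1$ exactly when $n\le\gamma$.
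\end{abstract}

\section{Introduction}

The mean square contingency $\phi^2$ is a single integral, which makes it an attractive tool for checking mixing conditions. Its relation to canonical correlations is due to \citet{Lancaster}. \citet{Beare} studied $\rho$-mixing of Markov chains through their copulas, and \citet{Remillard} showed that a fixed chain with positive density and finite $\phi^2$ is geometrically $\rho$-mixing, at an unspecified rate. In growing dimension, \citet{HanWu} bounded the mixing coefficients of Gaussian vector autoregressions. \citet{Yin} computed $\phi^2$ for low rank Gaussian models, and proposed a uniform bound on $\phi^2$ as a criterion for uniform geometric $\rho$-mixing.

For general Markov chains this criterion, stated as the main theorem of \citet{Yin}, fails. Let $\varphi$ be the standard normal density on $\mathbb R^p$, and give two consecutive states the positive density $\varphi(x)\varphi(y)\{1+\theta\,\mathrm{sgn}(x_1y_1)\}$, $0<\theta<1$. Then $\phi^2=\theta^2<1$ and $\rho(n)=\theta^n$, and $\theta$ may tend to $1$. This chain is not an autoregression, however. Our question is how slowly an \emph{autoregression} can mix when nothing is known except its $\phi^2$. We determine the worst case within an absolute factor at every lag, and exactly at short and at long lags. In particular the criterion is valid for every VAR(1), with no condition on rank, operator norm, tails, or the shape of the innovation density.

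The closest earlier work is in continuous time. \citet{MPP} found the spectrum of Ornstein--Uhlenbeck operators. For L\'evy noise, \citet{Sarkar} showed that compactness forces all moments to be finite. Assuming all moments and a nondegenerate Gaussian component, he also showed that the point spectrum does not depend on the noise, and that normality forces the noise to be Gaussian; compare \citet{Weiss} on time reversibility. Lemma \ref{lem:spec} and the equality case of Lemma \ref{lem:min} are discrete time counterparts of those results. The spectrum alone does not give a bound with an absolute constant, because the transition operator is not normal. The additional ingredient is Lemma \ref{lem:poly}, which extracts a Poincar\'e inequality for polynomials from the value of $\phi^2$.

The rest of Section 1 fixes definitions and notation. Section 2 contains the results and their proofs. The facts needed from operator theory are in the appendix.

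\begin{definition}\label{def:var}
A \emph{VAR(1) model} is a strictly stationary sequence in $\mathbb R^p$ with
\[
X_t=AX_{t-1}+\xi_t,\qquad t\in\mathbb Z,
\]
where $\xi_t$ is independent of $(X_s)_{s<t}$ and has a Lebesgue density $q$.
\end{definition}

\begin{definition}
\citep{Bradley}. The coefficient $\rho(n)$ is the supremum of the correlation between square integrable functions of $(X_t)_{t\le0}$ and of $(X_t)_{t\ge n}$. The coefficient $\beta(n)$ is the total variation distance between the joint law of these two sequences and the product of their laws. For a Markov chain, both can be computed from the pair $(X_0,X_n)$.
\end{definition}

\begin{definition}
\citep{Pearson,Lancaster}. Let $X_0$ have density $f$ and let $(X_0,X_1)$ have density $h$. The mean square contingency and the contingency coefficient are
\[
\phi^2=-1+\iint\frac{h(x,y)^2}{f(x)f(y)}\,dx\,dy,\qquad
\delta=\Big(\frac{\phi^2}{1+\phi^2}\Big)^{1/2}.
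\]
\end{definition}

In a VAR(1) model $h(x,y)=f(x)q(y-Ax)$, so
\begin{equation}\label{eq:formula}
1+\phi^2=\int_{\{f>0\}}\E\{q(\xi_1)\mid X_1=y\}\,dy .
\end{equation}
The same formula holds for discrete innovations, with counting measure.

\subsection{Triangular Array Setting}

As in \citet{HanWu} and \citet{Yin}, row $T$ of the array is a sample of length $T$ from a model whose dimension $p_T$, matrix $A_T$ and density $q_T$ all depend on $T$. The best bound valid for every array with $\phi^2\le\gamma$ in each row is
\[
R_\gamma(n)=\sup\{\rho(n):\ \text{VAR(1) models of any dimension with }\phi^2\le\gamma\}.
\]

\subsection{Notation}

Write $K=1+\phi^2$, so that $\delta^2=1-1/K$. Let $\pi$ be the law of $X_0$. The transition operator $Pf(x)=\E f(Ax+\xi_1)$ acts on complex $L^2(\pi)$, and $Q$ is its restriction to functions of mean zero. Then $Q$ is a contraction, and
\[
\rho(n)=\|Q^n\|,\qquad \phi^2=\|Q\|_{\HS}^2,
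\]
where $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. We write $\|\cdot\|_l$ for the $L^l$ norm of a random variable, and omit the index when $l=2$.

The nonzero eigenvalues of $A$ are $\lambda_1,\dots,\lambda_d$, in decreasing order of modulus. Put $\lambda_i=0$ for $i>d$ and $r=|\lambda_1|$. Eigenvalues are always counted with algebraic multiplicity.

Let $S$ be a Hilbert--Schmidt operator with nonzero eigenvalues $\mu_j$. Its spectral radius is $r(S)$, and
\[
\nu(S)^2=\|S\|_{\HS}^2-\sum_j|\mu_j|^2 .
\]
By the Schur--Weyl inequality this number is nonnegative, and it vanishes exactly when $S$ is normal \citep{GK}. For a finite dimensional invariant subspace $F$, let $S/F$ be the compression of $S$ to $F^\perp$. The nonzero eigenvalues of $S$ are those of $S|_F$ together with those of $S/F$. The letters $M,M'$ denote absolute constants, which may change from line to line.

\section{VAR and VARMA Models}

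We begin with three lemmas on the transition operator. After a linear change of coordinates, $A=\mathrm{diag}(B,A_0)$, where $B$ is an invertible $d\times d$ matrix and $A_0$ is nilpotent. Split $X_t=(Y_t,Z_t)$ and $\xi_t=(\eta_t,\zeta_t)$ accordingly. Either block may be absent. Let $\mathcal P_k$ be the space of polynomials in $y$ of degree at most $k$.

\begin{lemma}\label{lem:spec}
Consider a VAR(1) model with $\phi^2<\infty$. Then $r<1$, all moments of $Y_0$ are finite, and $r(P/\mathcal P_k)\le r^{k+1}$. The nonzero eigenvalues of $Q$ are the products $\lambda^\alpha=\lambda_1^{\alpha_1}\cdots\lambda_d^{\alpha_d}$, $\alpha\in\{0,1,\dots\}^d\setminus\{0\}$.
\end{lemma}

\begin{proof}
Characteristic functions satisfy $|\hat\pi(v)|\le\prod_{j\ge0}|\hat q((A^\intercal)^jv)|$, and $\sup_{|u|\ge c}|\hat q(u)|<1$ for each $c>0$. If $r\ge1$, some real $v$ has $(A^\intercal)^jv\not\to0$. Then $\hat\pi(sv)=0$ for all $s\ne0$, which is impossible. So $r<1$, and $X_t=\sum_{j\ge0}A^j\xi_{t-j}$. This step does not use $\phi^2<\infty$.

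Let $u(t)=\Prob(|Y_0|>t)$. To prove finiteness of moments we may assume $u>0$ everywhere. Choose $c\in(0,1)$ with $|By|\ge2c|y|$ for all $y$. For large $t$,
\[
P1_{\{|y|>ct\}}\ge\tfrac12\,1_{\{|y|>t\}} .
\]
The unit vectors $1_{\{|y|>ct\}}/\sqrt{u(ct)}$ tend weakly to zero and $P$ is compact. Hence $u(t)/u(ct)\to0$, and $u$ decays faster than any power.

Since $Y_0$ has a density, $\mathcal P_k$ embeds in $L^2(\pi)$. For a polynomial $f$, the difference $Pf(y)-f(By)$ has lower degree than $f$. Thus $\mathcal P_k$ is invariant, with eigenvalues $\lambda^\alpha$, $|\alpha|\le k$.

Suppose $g\perp\mathcal P_k$ and $P^*g=\mu g$ with $|\mu|>r^{k+1}$. Let $f(x)=e^{iv^\intercal x}$. For $n\ge p$ we have $P^nf=c_n\exp\{iv^\intercal(B^ny,0)\}$ with $|c_n|\le1$. Subtracting the Taylor polynomial of degree $k$ gives
\[
|\mu|^n|\langle f,g\rangle|=|\langle P^nf,g\rangle|=O(\|B^n\|^{k+1}).
\]
So $\langle f,g\rangle=0$ for every $v$, and $g=0$. This proves $r(P/\mathcal P_k)\le r^{k+1}$. Letting $k\to\infty$ identifies the eigenvalues.
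\end{proof}

The next lemma shows that a Gaussian model has the least $\phi^2$ for given eigenvalues.

\begin{lemma}\label{lem:min}
Every VAR(1) model satisfies
\begin{equation}\label{eq:min}
1+\phi^2\ \ge\ \prod_{i=1}^d\frac1{1-|\lambda_i|^2}.
\end{equation}
Equality holds if and only if, in suitable affine coordinates, $(Y_t)$ is a Gaussian VAR(1) with $Y_0\sim N(0,I_d)$ and $B$ normal, and $(Z_t)$ is an i.i.d.\ sequence independent of $(Y_t)$.
\end{lemma}

\begin{proof}
We may assume $\phi^2<\infty$. By Lemma \ref{lem:spec}, the difference of the two sides is $\nu(Q)^2\ge0$. In the Gaussian model described, $1+\phi^2=1/\det(I-BB^\intercal)$ \citep[see][Section 2.2.1]{Yin}, so equality holds.

Conversely, equality makes $P$ normal, so every finite dimensional invariant subspace reduces $P$. Standardize $Y_0$ to have mean zero and covariance $I_d$. On the functions $v^\intercal y$, the operator $P$ acts by $v\mapsto B^\intercal v$. Hence $B$ is normal, and $P^*$ acts by $v\mapsto Bv$. Choose a basis of $\mathbb C^d$ with $B^\intercal v_j=\lambda_jv_j$ and $Bv_j=\bar\lambda_jv_j$, and put $U_{j,t}=v_j^\intercal Y_t$. Then
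\[
U_{j,1}=\lambda_jU_{j,0}+v_j^\intercal\eta_1,\qquad
\E(U_{j,0}-\bar\lambda_jU_{j,1}\mid Y_1)=0 .
\]
By the second identity, the joint cumulant of $U_{j_1,0}-\bar\lambda_{j_1}U_{j_1,1}$ and $U_{j_2,1},\dots,U_{j_l,1}$ vanishes. By the first identity and stationarity, this says
\[
(\lambda_{j_2}\cdots\lambda_{j_l}-\bar\lambda_{j_1})\,\mathrm{cum}(U_{j_1,0},\dots,U_{j_l,0})=0 .
\]
Order the indices so that $|\lambda_{j_1}|$ is largest. For $l\ge3$ the first factor is then nonzero. Therefore $Y_0$ is Gaussian, and so is $\eta_1$.

By normality and Lemma \ref{lem:spec}, $P$ has norm at most $r^{k+1}$ on $\mathcal P_k^\perp$. Hence $P=\Pi P\Pi$, where $\Pi$ is conditional expectation given $y$. For small $v$, the function $Pe^{iv^\intercal z}$ is a nonzero multiple of $e^{iv^\intercal A_0z}$, and it must be $\pi$-almost surely a function of $y$. Since $\pi$ has a density, $A_0=0$. Thus $Z_t=\zeta_t$. Finally, for bounded $h$, the identity $P=P\Pi$ gives
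\[
\E\{h(\zeta_1)\mid\eta_1\}=\E\{h(Z_1)\mid X_0,Y_1\}=\E\{h(Z_1)\mid Y_1\}.
\]
The pair $(\eta_1,Y_1)$ is a nondegenerate Gaussian vector, so both sides are constant. Hence $\zeta_1$ is independent of $\eta_1$.
\end{proof}

In particular $r\le\delta$. The following estimate will handle an eigenvalue close to the unit circle.

\begin{lemma}\label{lem:poly}
Let $U_t=aU_{t-1}+\eta_t$ be a scalar VAR(1) model whose mean square contingency is at most $K-1$. Suppose $m=1/(1-a^2)\ge10$. There is an integer $k\ge\max\{1,me^{-MK/m}\}$ such that
\[
\|P^nf\|\le\tfrac53|a|^n\|f\|,\qquad n\ge0,
\]
for all mean zero polynomials $f$ of degree at most $k$.
\end{lemma}

\begin{proof}
By the previous lemmas all moments are finite and $m\le K$. Normalize so that $\E\eta_0=0$ and $\E\eta_0^2=1$. Note that $|a|^m\ge1/2$.

\emph{Step 1: moments of $U_0$.} For $j\ge0$ put
\[
t_j=8m|a|^{-j/2},\qquad I_j=\{u:t_j<|u|\le t_{j+1}\},\qquad c_j=\pi(I_j).
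\]
Since $|a|^{-1/2}\ge1+1/(4m)$, we have $t_{j+1}-t_j\ge2$. Let $j\ge3$. If $U_0\in I_j$ and $|\eta_1|\le2$, then $U_1\in J_j=I_{j-3}\cup I_{j-2}\cup I_{j-1}$. By Chebyshev's inequality, $\Prob(U_0\in I_j,U_1\in J_j)\ge3c_j/4$.

Set $\theta_j=c_j/\pi(J_j)$, with $\theta_j=0$ when $c_j=0$. The rectangles $I_j\times J_j$ are disjoint. Bessel's inequality for the density of $(U_0,U_1)$ in $L^2(\pi\otimes\pi)$ therefore gives $\frac9{16}\sum_{j\ge3}\theta_j\le K$. With $C_j=\max_{i<j}2^ic_i$, we have $2^jc_j\le14\theta_jC_j$, and so $C_{j+1}\le e^{14\theta_j}C_j$. Hence $c_j\le4e^{28K}2^{-j}$ for all $j$, and
\[
\E|U_0|^m\le(8m)^m\Big(1+\sum_{j\ge0}2^{(j+1)/2}c_j\Big)\le21(8m)^me^{28K}.
\]

\emph{Step 2: moments of $\eta_0$.} Subtract an independent copy of the process, to get $\tilde U=\sum_{i\ge0}a^i\tilde\eta_{-i}$ with symmetric terms. For even $l\in[2,m]$ let $h=\lfloor m/l\rfloor$. Drop the terms $i\ge h$ by Jensen's inequality. All terms of the multinomial expansion have nonnegative mean, and keeping one of them gives
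\[
\E\tilde U^{lh}\ge\frac{(lh)!}{(l!)^h}\prod_{i<h}\big(|a|^{il}\,\E\tilde\eta_0^{\,l}\big)
\ge\Big(\frac h{2e}\|\tilde\eta_0\|_l\Big)^{lh}.
\]
Thus $\|\eta_0\|_l\le\|\tilde\eta_0\|_l\le4e\|U_0\|_m/h\le Mle^{28K/m}$. Since $K/m\ge1$, there is $W=e^{MK/m}\ge1$ with
\begin{equation}\label{eq:mom}
\|\eta_0^{\,l}\|\le l!\,W^l,\qquad 1\le l\le m/2 .
\end{equation}

\emph{Step 3: derivatives of polynomials.} Let $k=\max\{1,\lfloor m/(200W^4)\rfloor\}$, which has the required size. The lemma is immediate for $k=1$, so assume $k\le m/(200W^4)$. Put $\omega=1/(10W^2)$ and
\[
D_if=f(U_0)-\E\{f(U_0)\mid\eta_{-l},\ l\ne i\},\qquad i\ge0 .
\]
We show by induction on $j\le k$ that polynomials of degree at most $j$ satisfy
\begin{equation}\label{eq:ind}
\tfrac34|a|^i\|f'\|\le\|D_if\|\le\tfrac54|a|^i\|f'\|,\qquad \|f'\|\le\omega\|f\| .
\end{equation}
This is clear for $j=0$. For $j\ge1$ let $V=U_0-a^i\eta_{-i}$, which is independent of $\eta_{-i}$. Let $L<\infty$ be the supremum of $\|g(V)\|/\|g\|$ over nonzero polynomials of degree less than $j$. For such $g$, Taylor's formula at $V$, \eqref{eq:mom} and the induction hypothesis give
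\[
\|g(U_0)-g(V)\|\le L\|g\|\sum_{l\ge1}(\omega W)^l\le\tfrac19L\|g\| .
\]
Hence $L\le9/8$, and $\|g(V)\|$ differs from $\|g\|$ by at most $\|g\|/8$. In the same way, for $f$ of degree $j$,
\[
\|f(U_0)-f(V)-a^i\eta_{-i}f'(V)\|\le|a|^iL\|f'\|\sum_{l\ge2}\omega^{l-1}W^l\le\tfrac18|a|^i\|f'\| .
\]
Subtracting the conditional expectation given $(\eta_{-l})_{l\ne i}$ is an orthogonal projection. It annihilates $f(V)$ and fixes $\eta_{-i}f'(V)$. This proves the first part of \eqref{eq:ind}.

The Hoeffding decomposition of $f(U_0)$ in the variables $\eta_{-i}$ has no component of order above $j$. A component of order $l$ is counted $l$ times in $\sum_i\|D_if\|^2$ \citep{ES}. Therefore
\begin{equation}\label{eq:ES}
\Var f(U_0)\le\sum_{i\ge0}\|D_if\|^2\le j\Var f(U_0).
\end{equation}
As $\sum_ia^{2i}=m$, we obtain $\frac9{16}m\|f'\|^2\le k\|f\|^2$. This gives $\|f'\|\le\omega\|f\|$ and closes the induction.

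\emph{Step 4: decay.} Let $f$ have mean zero and degree at most $k$, and put $f_n=P^nf$. Then $f_{n+1}'=aP(f_n')$. By \eqref{eq:ind} and \eqref{eq:ES},
\[
\|f_j\|^2-\|f_{j+1}\|^2=\|D_0f_j\|^2\ge\tfrac9{16}a^{2(j-n)}\|f_n'\|^2\quad(j<n),\qquad
\|f_n\|^2\le\tfrac{25}{16}m\|f_n'\|^2 .
\]
Since $\sum_{j<n}a^{2(j-n)}=m(a^{-2n}-1)$, summation yields $\|f\|^2-\|f_n\|^2\ge\frac9{25}(a^{-2n}-1)\|f_n\|^2$. The lemma follows.
\end{proof}

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
There is an absolute constant $M$ for which the following hold.
\begin{itemize}
\item[(i)] Every VAR(1) model with $\phi^2<\infty$ satisfies
\[
\rho(n)\le M\Big(\frac{\phi^2}{1+\phi^2}\Big)^{n/2}=M\delta^n,\qquad n\ge1 .
\]
\item[(ii)] If $0<\phi^2<\infty$ and $n>512(1+\phi^2)^4$, then $\rho(n)\le\delta^n$. Equality at such a lag holds if and only if, in suitable affine coordinates, the first coordinate is a Gaussian AR(1) and the remaining coordinates form an i.i.d.\ sequence of vectors independent of it.
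\item[(iii)] For $\gamma>0$ and $n\ge1$, we have $R_\gamma(n)=1$ if and only if $n\le\gamma$.
\end{itemize}
\end{theorem}

\begin{remark}
Let $\delta_\gamma=\{\gamma/(1+\gamma)\}^{1/2}$. The Gaussian AR(1) with coefficient $\delta_\gamma$ has $\phi^2=\gamma$. Hence
\[
\delta_\gamma^n\le R_\gamma(n)\le M\delta_\gamma^n\quad\text{for all }n,\qquad
R_\gamma(n)=\begin{cases}1,&n\le\gamma,\\ \delta_\gamma^n,&n>512(1+\gamma)^4.\end{cases}
\]
We do not determine the exact value between these two ranges. Nor do we optimize $M$; part (iii) shows that $M\ge\sqrt e$. Part (iii) also shows that for $\gamma\ge1$ the theorem cannot be reached by bounding $\rho(1)$ away from $1$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Put $m=1/(1-r^2)$ and $\varepsilon=1-r^2/\delta^2\in[0,1]$, so that $K-m=Km\delta^2\varepsilon$. Lemmas \ref{lem:spec} and \ref{lem:min} give $r(Q)=r$ and
\[
\nu(Q)^2\le K-m\le K^2\delta^2\varepsilon,\qquad |\lambda_2|^2\le1-m/K\le K\delta^2\varepsilon .
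\]

Suppose first that $\varepsilon\ge1/(4K)$. We have $r(Q/\delta)\le1-\varepsilon/2$. Proposition \ref{A:gil} with $\tau=\varepsilon/4$ gives
\[
\delta^{-n}\rho(n)\le\exp(-n\varepsilon/4+8K^2/\varepsilon)<1\qquad\text{for }n>512K^4 .
\]

Now suppose $\varepsilon<1/(4K)$. Then $r^2>3\delta^2/4$ and $|\lambda_2|^2<r^2/3$. Splitting off an eigenvector of $Q$ for $\lambda_1$, write
\[
\frac Q{\lambda_1}=\begin{pmatrix}1&b\\0&S\end{pmatrix},\qquad
\Big(\frac Q{\lambda_1}\Big)^n=\begin{pmatrix}1&\sum_{j<n}bS^j\\0&S^n\end{pmatrix}.
\]
With $\tau=1/(5K)$ and $x=100K^4\varepsilon/3$, we have
\[
r(S)\le\max\{r,3^{-1/2}\}\le1-2\tau,\qquad \|b\|^2+\nu(S)^2=\nu(Q)^2/r^2\le x\tau^2 .
\]
By Proposition \ref{A:gil}, $\|S^j\|\le(1-\tau)^je^{x/2}$. So the corner has norm at most $\sqrt x\,e^{x/2}$, and $\|S^n\|\le\frac12e^{x/2}$. The Cauchy--Schwarz inequality gives $(u+\sqrt x\,v)^2+v^2/4\le(1+4x/3)(u^2+v^2)$ for real $u,v$. Therefore
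\[
\rho(n)^2\le r^{2n}e^x(1+4x/3)\le\delta^{2n}\exp\{-(n-78K^4)\varepsilon\}.
\]

In both cases $\rho(n)\le\delta^n$, strictly unless $\varepsilon=0$. If $\varepsilon=0$, then $d=1$ and \eqref{eq:min} is an equality, so Lemma \ref{lem:min} identifies the model. Conversely, for that model $Q$ is normal and $r=\delta$, so $\rho(n)=\delta^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
If $K\le100$, use part (ii) for $n>512K^4$, and $\rho(n)\le\|Q\|_{\HS}^n=K^{n/2}\delta^n$ for the other $n$. Assume from now on that $K>100$.

Let $\psi(x)=x/(1-x)$, $x_i=|\lambda_i|^2$, $m_i=1+\psi(x_i)$ and $m=m_1$. Lemma \ref{lem:min} says that $\prod_im_i\le K$. Bernoulli's inequality gives $\psi(x^l)\le\psi(x)/l$. To apply Lemma \ref{A:rest}, we estimate $\sum\psi(|\lambda^\alpha|^2)$ over three groups of eigenvalues.

The indices $\alpha$ with at least two nonzero entries contribute
\[
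\sum_{l\ge1}\ \sum_{I\subset\{1,\dots,d\},\,|I|\ge2}\ \prod_{i\in I}\psi(x_i^l)\le\sum_{l\ge1}l^{-2}\prod_im_i\le2K .
\]
The powers of $\lambda_2,\dots,\lambda_d$ contribute
\[
\sum_{i\ge2}\sum_{j\ge1}\psi(x_i^j)\le\sum_{i\ge2}m_i\psi(x_i)\le m\sum_{i\ge2}\psi(x_i)\le K .
\]
For any $k\ge0$, the powers $\lambda_1^j$ with $j>k$ contribute
\begin{equation}\label{eq:log}
\sum_{j>k}\psi(x_1^j)\le\sum_{j>k}x_1^j\Big(1+\frac mj\Big)\le m\Big(3+\log_+\frac m{k+1}\Big),
\end{equation}
as one sees by splitting the sum at $j=m$.

Note that $m_i\le\sqrt K$ implies $|\lambda_i|\le\delta^2$. If $m\le\sqrt K$, then \eqref{eq:log} with $k=0$ is at most $4K$. Lemma \ref{A:rest} then applies to $Q$, and we are done.

If $m>\sqrt K$, then $m_i<\sqrt K$ for $i\ge2$. So $a=\lambda_1$ is simple and real. For a real left eigenvector $v$, the process $U_t=v^\intercal X_t$ is a scalar model with coefficient $a$. Its transition operator is a restriction of $P$, so its mean square contingency is at most $K-1$. Take $k$ from Lemma \ref{lem:poly}, and let $F$ be the space of mean zero polynomials in $v^\intercal x$ of degree at most $k$. Then
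\[
\|(Q|_F)^n\|\le\tfrac53\delta^n .
\]
Passing to $Q/F$ removes the eigenvalues $a,\dots,a^k$. Thus $r(Q/F)\le\max\{a^2,|\lambda_2|\}\le\delta^2$, and \eqref{eq:log} is at most $m(3+MK/m)\le M'K$. Lemma \ref{A:rest} gives $\|(Q/F)^n\|\le M\delta^{3n/2}$. Lemma \ref{A:glue} combines the two bounds into $\|Q^n\|\le M\delta^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
\emph{The case $n\le\gamma$.} We let a rare impulse travel along a shift register. The innovations are chosen so that every other nonzero state is best explained by a fresh innovation, and hence adds nothing to $\phi^2$ in the limit.

Let $p=n+1$, $Ae_i=e_{i+1}$ for $i<p$, and $Ae_p=0$. Let $\mathcal V$ be the set of vectors in $\{0,1\}^p$ with at most two ones. Define costs $c(0)=0$, $c(e_1)=1$, and for all other $v\in\mathcal V$,
\[
c(v)=1+\frac1{2p}\Big\{\sum_i(p+1-i)v_i-1\Big\}\in[1,2).
\]
Only $e_1$ and $e_p$ have cost $1$. If $v\notin\{0,e_1\}$ and $l\ge1$, then $A^lv\in\mathcal V$ and $c(A^lv)<c(v)$.

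Fix $\theta>0$. For small $\epsilon$, let $\xi_t$ equal $e_p$ with probability $\theta\epsilon$, equal each other nonzero $v\in\mathcal V$ with probability $\epsilon^{c(v)}$, and vanish otherwise. Call $(v_0,\dots,v_{p-1})\in\mathcal V^p$ a history of $y$ if $\sum_lA^lv_l=y$, and give it the cost $\sum_lc(v_l)$. As $\epsilon\to0$, the law of $(\xi_1,\xi_0,\dots,\xi_{2-p})$ given $X_1=y$ concentrates on the cheapest histories of $y$. Also $q(v)\to1_{\{v=0\}}$. So the term $y$ of the finite sum \eqref{eq:formula} tends to zero unless $y$ has a cheapest history with $v_0=0$.

In such a history every $v_l$ is $0$ or $e_1$. Otherwise we could delete $v_l$ and set $v_0=A^lv_l$, at lower cost. Also $e_1$ occurs at most once, since two occurrences, at $l$ and $l'$, could be replaced by $v_0=e_{l+1}+e_{l'+1}$, of cost less than $2$. Hence $y\in\{0,e_2,\dots,e_p\}$. The state $e_p$ has exactly two cheapest histories, and its term tends to $1/(1+\theta)$. Every term is at most $1$, so
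\[
\limsup_{\epsilon\to0}\,(1+\phi^2)\le n+\frac1{1+\theta}<1+\gamma .
\]
On the other hand, the events $\{X_0=e_1\}$, $\{X_n=e_p\}$ and their intersection have probabilities asymptotic to $\epsilon$, $(1+\theta)\epsilon$ and $\epsilon$. Thus $\liminf_{\epsilon\to0}\rho(n)\ge(1+\theta)^{-1/2}$.

It remains to give the innovations a density. Let $X'$ be an independent VAR(1) with the same $A$ and innovations uniform on $\prod_i[0,w^{p+1-i}]$, where $0<w<1/2$. Its $i$th coordinate lies in $[0,w^{p+1-i}/(1-w)]\subset[0,1)$. By \eqref{eq:formula}, its value of $1+\phi^2$ is at most $(1-w)^{-p}$. The sum $X+X'$ satisfies Definition \ref{def:var}, and its integer and fractional parts recover $X$ and $X'$. So passing from $X$ to $X+X'$ does not decrease $\rho(n)$, and multiplies $1+\phi^2$ by at most $(1-w)^{-p}$. Taking $w$ and $\epsilon$ small, and then $\theta\to0$, gives $R_\gamma(n)=1$.

\emph{The case $n>\gamma$.} We adapt an argument of \citet{Ptak}. By part (i), fix $N\ge n$ with $R_\gamma(N)\le1/2$. Suppose $R_\gamma(n)=1$, and take models and unit vectors $f$ with $\|Q^nf\|\to1$. Compress each $Q$ to the span of $f,Qf,\dots,Q^Nf$, and pass to a convergent subsequence of these matrices. We obtain a contraction $S$ and a unit vector $e$ with
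\[
\|S\|_{\HS}^2\le\gamma,\qquad\|S^ne\|=1,\qquad\|S^Ne\|\le1/2 .
\]
The $n$ vectors $e,\dots,S^{n-1}e$ lie in $\ker(I-S^*S)$, whose dimension is at most $\gamma<n$. They are linearly dependent, so their span is invariant, and $S$ is isometric on it. Then $\|S^Ne\|=1$, a contradiction.
\end{proof}

\subsection{High Dimensional Time Series Models}

\subsubsection{VAR(1)}

\begin{corollary}\label{cor:var}
Let each row of a triangular array be a VAR(1) model satisfying one of the following, with $\gamma$ independent of $T$:
\begin{itemize}
\item {\bf Assumption (A1)} $\phi^2\le\gamma$;
\item {\bf Assumption (A2)} $q_T$ vanishes outside a compact set $C_T$, and the Minkowski sum $\sum_{j\ge0}A_T^jC_T$ has volume at most $(1+\gamma)/\|q_T\|_\infty$.
\end{itemize}
Then, for all $T$ and $n$,
\[
\rho(n)\le M\delta_\gamma^n,\qquad\beta(n)\le M\sqrt{1+\gamma}\,\delta_\gamma^n,\qquad\sum_i|\lambda_i(A_T)|^2\le\log(1+\gamma).
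\]
\end{corollary}

\begin{proof}
The stationary law is carried by the Minkowski sum, so (A2) implies (A1) by \eqref{eq:formula}. The first bound is Theorem \ref{thm:main}(i). The second follows from $2\beta(n)\le\|Q^n\|_{\HS}\le\sqrt\gamma\,\|Q^{n-1}\|$. The third follows by taking logarithms in \eqref{eq:min}.
\end{proof}

The last bound is a partial converse to the rank assumption of \citet{Yin}: for any innovation density, bounded $\phi^2$ allows only boundedly many eigenvalues above a given modulus. The corollary also applies to higher order autoregressions, since the disjoint blocks of length $l$ of a VAR($l$) form a VAR(1) model.

\subsubsection{VARMA(1,1)}

The VARMA(1,1) model of \citet{Yin} comes from the factor model $X_t=\Lambda F_t+\xi_t$, $F_t=HF_{t-1}+\eta_t$. We allow any loading matrix and any number of factors.

\begin{corollary}
Suppose $(F_t)$ is a VAR(1) model with mean square contingency at most $\gamma$, and $(\xi_t)$ is any i.i.d.\ sequence independent of it. Then $(X_t)$ satisfies $\rho(n)\le M\delta_\gamma^n$.
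\end{corollary}

\begin{proof}
Take square integrable functions of $(X_t)_{t\le0}$ and of $(X_t)_{t\ge n}$. Given the factors, they are independent, and their conditional means depend only on $(F_t)_{t\le0}$ and $(F_t)_{t\ge n}$ respectively. Passing to these means preserves the covariance and does not increase the variances. Now apply Theorem \ref{thm:main}(i) to $(F_t)$.
\end{proof}

The contingency of the observed series cannot replace that of the factors, because $(X_t)$ need not be Markov. In the scalar Gaussian case with $\Lambda=\Var F_0=\Var\xi_0=1$ and $0<H<1$, the observed series has $\phi^2\le1/3$, while $\rho(n)\ge H^n/2$ with $H$ arbitrarily close to $1$.

\appendix
\section{Auxiliary lemmas}

\begin{proposition}\label{A:gil}
\citep[Chapter 6]{Gil}. Every Hilbert--Schmidt operator $S$ satisfies
\[
\|S^n\|\le\sum_{k=0}^n\binom nk r(S)^{n-k}\frac{\nu(S)^k}{\sqrt{k!}} .
\]
Since $x^k/\sqrt{k!}\le e^{x^2/2}$, it follows that $\|S^n\|\le\{r(S)+\tau\}^n\exp\{\nu(S)^2/(2\tau^2)\}$ for every $\tau>0$.
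\end{proposition}

The next bound follows the Blaschke product method of \citet{SRW}. The convolution in its proof goes back to \citet{Babenko}.

\begin{lemma}\label{A:blaschke}
Let $S$ be a contraction on a finite dimensional Hilbert space, with eigenvalues $\mu_j$, and let $r(S)<s<1$. Then
\[
\|S^n\|\le s^n\exp\Big\{2(1-s)\sum_j\frac1{s-|\mu_j|}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal B(z)=\prod_j(z-\mu_j)/(1-\bar\mu_jz)$, so that $\mathcal B(S)=0$. For $|z|>r(S)$ write $1/\mathcal B(z)=\sum_{l\ge0}c_lz^{-l}$. On $|z|=s$,
\[
\frac1{|\mathcal B(z)|}\le L:=\prod_j\frac{1-s|\mu_j|}{s-|\mu_j|}\le\prod_j\Big\{1+\frac{2(1-s)}{s-|\mu_j|}\Big\}.
\]
On the unit circle, convolve $(sz)^n/\mathcal B(sz)$ with the Poisson kernel of radius $s$. The result is
\[
G(z)=\sum_{l\ge0}c_l\,s^{\,n-l+|n-l|}z^{n-l}.
\]
It satisfies $|G|\le Ls^n$, and it differs from $z^n/\mathcal B(z)$ by a polynomial. Hence $\mathcal BG$ extends analytically to a neighborhood of the closed unit disc, is bounded on the disc by $Ls^n$, and takes the value $S^n$ at $S$. Von Neumann's inequality gives $\|S^n\|\le Ls^n$.
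\end{proof}

\begin{lemma}\label{A:glue}
Let $1/2\le\delta<1$ and $0<b<b'$. Let $F$ be an invariant subspace of a contraction $S$. Suppose that for all $n\ge0$ the $n$th power of one of $S|_F$ and $S/F$ has norm at most $C\delta^{bn}$, and that of the other has norm at most $C\delta^{b'n}$. Then $\|S^n\|\le C'\delta^{bn}$, where $C'$ depends only on $C,b,b'$.
\end{lemma}

\begin{proof}
Choose $N$ with $1/4\le\delta^N\le1/2$. Write $S^N=\left(\begin{smallmatrix}U&V\\0&W\end{smallmatrix}\right)$ on $F\oplus F^\perp$, where $\|V\|\le1$. The corner of $S^{jN}$ is $\sum_{i<j}U^iVW^{j-1-i}$. Its norm is at most
\[
C^2\delta^{bN(j-1)}\sum_{i\ge0}2^{-(b'-b)i}.
\]
Since $\delta^{-bN}\le4^b$, this proves the claim for multiples of $N$. For $jN\le n<(j+1)N$, use $\|S^n\|\le\|S^{jN}\|$.
\end{proof}

\begin{lemma}\label{A:rest}
Let $K\ge100$ and $\delta^2=1-1/K$. Let $S$ be a contraction with eigenvalues $\mu_j$ such that
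\[
\|S\|_{\HS}^2\le K,\qquad r(S)\le\delta^2,\qquad\sum_j\frac{|\mu_j|^2}{1-|\mu_j|^2}\le CK .
\]
Then $\|S^n\|\le C'\delta^{3n/2}$, where $C'$ depends only on $C$.
\end{lemma}

\begin{proof}
Let $F$ be the sum of the generalized eigenspaces with $|\mu_j|\ge1/4$, and let $s=\delta^{3/2}$. Since $1-s\le7/(8K)$, these eigenvalues satisfy
\[
\frac1{s-|\mu_j|}\le\frac8{1-|\mu_j|}\le\frac{256|\mu_j|^2}{1-|\mu_j|^2}.
\]
Lemma \ref{A:blaschke} gives $\|(S|_F)^n\|\le e^{512C}\delta^{3n/2}$. The contraction $S/F$ has spectral radius at most $1/4$. By Proposition \ref{A:gil} with $\tau=1/4$,
\[
\|(S/F)^n\|\le\min\{1,e^{8K}2^{-n}\}\le(e^{8K}2^{-n})^{2/K}\le e^{16}\delta^{2n}.
\]
Lemma \ref{A:glue} completes the proof.
\end{proof}

\end{document}
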